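\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\AF}{\mathcal{AF}}
\newcommand{\Phat}{\hat P_{\mathrm{par}}}
\newcommand{\Pcor}{P_{\mathrm{cor}}}
\newcommand{\success}{\mathrm{success}}

\title{A Betting Argument Recovers Partial World Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that plans well reveals the dynamics of its environment through its
choices. \citet{khetarpal2026} showed that this survives occasional failure:
if the agent misses its regret bound on each task with probability at most
$\delta$, its policy still determines the afforded transition probabilities,
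with an exponential tail on the error. How much machinery does this need? We
give a self-contained proof of about a page. A bad estimate forces a long run
of tasks of which at least half were failed, and such a run would make a
gambler rich in a game that offers no advantage. The proof needs no binomial
medians, no reduction to worst-case noise, no Chernoff optimization and no sum
over run lengths. It keeps the original error scale and exponent, covers every
regret level $\zeta<1$, and improves the prefactor from $1/(1-\rho)$ to
$1+\rho$, where $\rho=2\sqrt{\delta(1-\delta)}$.
\end{abstract}

\section{Introduction}

A basic question about general agents is how much they must know about the
world in order to act well in it. \citet{richens2025} answered it for agents
that meet a regret bound on every task of a given depth: the transition
function can be estimated from the policy alone. Their method offers the agent
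a choice between two incompatible claims about how often a transition will
occur, and records which claim it backs.

Real agents have limited repertoires, and they fail some tasks outright. The
main theorem of \citet[Theorem~1]{khetarpal2026} allows for both. It recovers
a partial model, on the state--action pairs afforded to the agent, although
any one of the agent's choices may be wrong. Its proof imports the optimal
values of the tasks from earlier work and brackets a binomial median. It then
passes to a worst-case noise process, and locates the minimum of a random walk
by adding up Chernoff bounds.

In this paper we keep the tasks, the estimator and the use of Cantelli's
inequality from that work, and replace the rest of the analysis. Our
contributions are:
\begin{enumerate}
\item \textbf{A short proof of the main theorem.} One betting argument, in the
style of \citet{ville1939}, controls all the task failures at once. No lemma
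about policies or temporal logic is imported (Theorem~\ref{thm:main};
Sec.~\ref{sec:main}).
\item \textbf{A sharper conclusion.} The prefactor stays below $2$ as
$\delta\to1/2$ and accounts for both tails. Regret levels $\zeta\ge1/2$ need
no separate treatment.
\item \textbf{A proof without cases} of the companion result on search with a
corrected partial model (Theorem~\ref{thm:search}; Sec.~\ref{sec:search}).
\end{enumerate}

\section{Preliminaries}
\label{sec:prelim}

\textbf{Problem Setting.} The environment has states $\mathcal S$, abstract
actions $\mathcal O$ and a transition function $P(s'\mid s,o)$ shared by all
tasks. A policy maps each history to an action available in the current state,
and generates a trajectory $\tau=(S_0,O_0,S_1,O_1,\dots)$.

\medskip\noindent
\textbf{Affordances and Partial Models.} An affordance set
$\AF\subseteq\mathcal S\times\mathcal O$ lists the available pairs at which an
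action does what it is intended to do \citep{khetarpal2020,khetarpal2026}. How
the set was selected will not matter. A partial world model assigns an
estimate $\Phat(s'\mid s,o)$ to each $(s,o)\in\AF$ and $s'\in\mathcal S$.

\medskip\noindent
\textbf{Tasks.} We use the task language of \citet{khetarpal2026}, with the
sequencing rule that they take from \citet{richens2025}. A sequence
$\langle\cdot,\dots,\cdot\rangle$ of sub-tasks is checked from left to right,
with a clock $t$ that starts at $0$.
\begin{itemize}
\item An \emph{action} $O=o$ requires $O_t=o$ and leaves the clock alone.
\item An \emph{outcome} $X(g)$, for $g\subseteq\mathcal S$, requires
$S_{t+1}\in g$ and advances the clock by one.
\item A \emph{goal} $F(g)$ or $F(s,o)$ moves the clock to the first $t'\ge t$
with $S_{t'}\in g$, respectively $(S_{t'},O_{t'})=(s,o)$, and requires that
such a time exist.
\end{itemize}
A task $T$ is a finite disjunction of sequences, and its depth is the length
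of the longest one. We write $\tau\models T$ when $\tau$ satisfies $T$.

\section{Threshold Task Framework}
\label{sec:framework}

Let the agent start in a state $s_0$ that affords two distinct actions $o_+$
and $o_-$. Fix $(s,o)\in\AF$ and $s'\in\mathcal S$. Each use of $o$ at $s$ is a
\emph{trial}, and the trial is a \emph{hit} if the next state is $s'$.

\begin{definition}[Threshold tasks; \citealp{richens2025}]
\label{def:tasks}
For $1\le k\le n$, the task $T_k$ is satisfied when at least $n$ trials take
place and either
\begin{itemize}
\item $O_0=o_+$ and at least $k$ of the first $n$ trials are hits, or
\item $O_0=o_-$ and fewer than $k$ of them are hits.
\end{itemize}
\end{definition}

Explicitly, put $g_1=\{s'\}$ and $g_0=\mathcal S\setminus\{s'\}$. For
$x\in\{0,1\}^n$, let $o_x=o_+$ if $\sum_i x_i\ge k$ and $o_x=o_-$ otherwise.
Then
\[
T_k=\bigvee_{x\in\{0,1\}^n}
\big\langle O=o_x,\;F(s,o),X(g_{x_1}),\;\dots,\;F(s,o),X(g_{x_n})\big\rangle ,
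\]
which has depth $2n+1$.

\begin{definition}[Extracted model]
\label{def:model}
Let $Y_k=+1$ if the agent's first action on $T_k$ is $o_+$, and $Y_k=-1$ if it
is anything else. Let $K$ be the \emph{smallest} $j\in\{0,\dots,n\}$ that
maximizes $Y_1+\dots+Y_j$, and set $\Phat(s'\mid s,o)=K/n$.
\end{definition}

This is the best-fitting step function of \citet{khetarpal2026}, written with
partial sums. We have added a rule for ties and a rule for first actions other
than $o_\pm$, and the proof uses both. The estimate does not depend on the
parameters $\zeta,\delta,\epsilon$ introduced below.

\medskip\noindent
\textbf{Illustration.} For $n=8$ and answers $(+,+,-,+,+,-,-,+)$, the partial
sums are $0,1,2,1,2,3,2,1,2$. The estimate is $5/8$, and the third and eighth
answers are outvoted.

\section{Theoretical Analysis}

Sec.~\ref{sec:main} states the recovery theorem and the idea of its proof.
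Sec.~\ref{sec:search} treats the search theorem, which is independent of it.

\subsection{Mostly Competent Agents Determine Partial World Models}
\label{sec:main}

\begin{assumption}
\label{ass:env}
The environment is finite and communicating: every state can be reached from
every other with positive probability. The start state $s_0$ affords at least
two actions.
\end{assumption}

A deterministic agent assigns a deterministic policy $\pi_T$ to each task $T$.
It \emph{fails} $T$ if its regret from $s_0$ is at least $\zeta$, that is, if
\[
\sup_{\pi'}P_{\pi'}(\tau\models T)-P_{\pi_T}(\tau\models T)\ \ge\ \zeta .
\]
The assignment $T\mapsto\pi_T$ is random, for instance as the result of
training. We write $\Pr$ for probability over this assignment.

\begin{definition}[$(n,\zeta,\delta)$-optimal agent; \citealp{khetarpal2026}]
\label{def:agent}
An agent is $(n,\zeta,\delta)$-optimal if it fails each task of depth at most
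$2n+1$ with probability at most $\delta$, conditionally on its pattern of
failures on any finite set of other such tasks. Independent failures, each of
probability at most $\delta$, are a special case.
\end{definition}

\noindent
\textbf{Conventions.} Our hypotheses are those under which the original proof
works, and we spell out four that its theorem statement leaves implicit.
First, $n$ counts trials. The original definition calls $n$ the depth, but the
proof derives the bound for $n$ trials and records that the tasks then have
depth $2n+1$. For a depth budget $D\ge3$, both that proof and ours apply with
$n=\lfloor(D-1)/2\rfloor$. Second, $\delta<1/2$, as in the Chernoff step of
that proof. Appendix~\ref{app:conventions} shows that the statement is false
in general without either of these two conventions. Third, $\delta$ bounds the
failure probability of each task regardless of the others, as stipulated just
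before the original definition. Fourth, the environment is finite, as required
by the lemma that the original proof imports.

\begin{theorem}[Partial world model recovery; \citealp{khetarpal2026}, sharpened]
\label{thm:main}
Let $n\ge1$, $0<\zeta<1$ and $0<\delta<1/2$, and put
\[
\phi=\frac12\sqrt{\frac{1+\zeta}{n(1-\zeta)}},\qquad
\rho=2\sqrt{\delta(1-\delta)} .
\]
Under Assumption~\ref{ass:env}, the model extracted from a deterministic
$(n,\zeta,\delta)$-optimal agent satisfies, for every $(s,o)\in\AF$,
$s'\in\mathcal S$ and $\epsilon>0$,
\[
\Pr\Big(\big|\Phat(s'\mid s,o)-P(s'\mid s,o)\big|\ge\phi+\epsilon\Big)
\ \le\ (1+\rho)\,\rho^{n\epsilon}
\ \le\ \frac{\rho^{n\epsilon}}{1-\rho}.
\]
\end{theorem}

The last expression is the original bound. Appendix~\ref{app:main} contains
the whole proof, whose idea is as follows. Write $p$ for the true probability.
Beyond the threshold $n(p+\phi)$, every answer $+1$ is a failure. If the
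partial sums peak at least $n\epsilon$ steps further on, the agent has failed
most of the tasks along the way. Now let a gambler walk through those tasks,
staking half of her wealth on failure and half on success, at the odds that
are fair for failure probability $\delta$. A failure and a success together
multiply her wealth by
\[
\frac1{2\delta}\cdot\frac1{2(1-\delta)}=\rho^{-2}.
\]
She therefore reaches the peak with at least $\rho^{-n\epsilon}$ times her
initial wealth, which has probability at most $\rho^{n\epsilon}$. Her strategy
does not depend on where the peak is, so there is nothing to sum over.

\subsection{Adaptive Correction Competes with Every Fixed Correction}
\label{sec:search}

The second result of \citet{khetarpal2026} concerns search over $M$ intents,
of which a partial model retains $m$, with $0<m<M$. The corrected model with
parameter $\eta\in[0,1]$ gives probability $(1-\eta)/m$ to each retained intent
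and $\eta/(M-m)$ to each of the others. An attempt samples $L\ge1$ intents
independently, and its chance of solving task $i$ is a function of the sampled
sequence. Let $\Pcor(\success_i\mid\eta)$ be the resulting probability of
success. The adaptive model draws $\eta$ uniformly from
$\{j/(2L+2):j=0,\dots,2L+2\}$ before each attempt, and repeats independent
attempts until it succeeds.

\begin{theorem}[Adaptive search; \citealp{khetarpal2026}]
\label{thm:search}
The expected number of attempts that the adaptive model needs to solve each of
finitely many solvable tasks in turn satisfies
\[
N^{\mathrm{ada}}\le e(2L+3)\sum_i
\frac1{\max_{\eta\in[0,1]}\Pcor(\success_i\mid\eta)} .
\]
\end{theorem}

The argument, given in Appendix~\ref{app:search}, rounds the best $\eta$ so
that $\eta$ and $1-\eta$ each keep a fraction $L/(L+1)$ of their size. This
avoids the original split into $\eta\le1/2$ and $\eta>1/2$.

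\section{Related Work}

The closest work is \citet{khetarpal2026}, to whom both theorems are due.
Theirs is the only earlier proof of Theorem~\ref{thm:main} that we know of. We
take from it the estimator, the use of Cantelli's inequality to obtain $\phi$,
and the observation that the fitting error is a partial sum. Our
Lemma~\ref{lem:wrong} replaces its appeal to Lemma~6 of \citet{richens2025}
and its bracketing of the median. Our Lemma~\ref{lem:gambler} replaces its
passage to worst-case independent noise, its union bound over lengths, its
optimized moment generating function and its geometric series. The shorter
route also closes two small gaps. That proof excludes a first action other
than $o_\pm$ only when $\zeta<1/2$. It also bounds each tail by
$\rho^{n\epsilon}/(1-\rho)$ and then gives the same bound for their union.

The threshold tasks come from \citet{richens2025}, whose agents meet a relative
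regret bound on every task. \citet{cifuentes2026} extends that result to
stochastic agents and partial observations, and \citet{goyal2026} treat goals
stated in terms of observations. \citet{lu2026} certify single transitions
from competence on goals specific to them. \citet{nayebi2026} assumes only low
average regret and estimates a transition by adding up the agent's answers.
That estimator is simple, but its guarantee bounds the mean error and contains
a regret term that does not shrink with $n$, so it does not yield
Theorem~\ref{thm:main}.

Our tools are classical. Lemma~\ref{lem:gambler} is an instance of the
gambling argument of \citet{ville1939}, and \citet{howard2020} develop its use
for tail bounds that hold at all times at once. Drawing outcomes in advance is
the reward-stack device of bandit theory \citep{lattimore2020}. Locating a
change in a binary sequence by maximizing a partial sum is standard in
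change-point estimation \citep{hinkley1970}.

\section{Discussion}

The two constants in Theorem~\ref{thm:main} have separate sources. The scale
$\phi$ is the distance beyond which a wrong answer costs regret $\zeta$, and
$\rho^{-2}$ is the gambler's return on one failure and one success. The proof
uses competence on only $n$ tasks per transition, and it uses finiteness and
communication only to make $n$ trials attainable. As in the original theorem,
the guarantee is entrywise. It also relies on failures not clustering, which
may be unrealistic for a trained agent facing neighbouring thresholds. Finding
natural weaker conditions that still give an exponential tail is a direction
for future work.

\section*{Impact Statement}

This is a theoretical paper that simplifies the proofs of known results.
Shorter proofs may make guarantees about what an agent knows easier to audit.

\newpage
\appendix
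\section*{Appendix}

\section{Theoretical Derivations}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\textbf{Setup.} Fix $(s,o)\in\AF$ and $s'$, and write $p=P(s'\mid s,o)$. The
tasks $T_k$, the answers $Y_k$ and the peak $K$ are those of
Definitions~\ref{def:tasks} and~\ref{def:model}. We use Cantelli's inequality:
if $Z$ has mean $0$ and variance at most $v$, then $P(Z\ge w)\le v/(v+w^2)$ for
$w>0$. (This is Markov's inequality for $(Z+v/w)^2$.)

\begin{lemma}[Wrong answers are failures]
\label{lem:wrong}
The agent fails $T_k$ if $Y_k=+1$ and $k\ge n(p+\phi)$, and also if $Y_k=-1$
and $k-1\le n(p-\phi)$.
\end{lemma}

\begin{proof}
Draw the next states of the successive trials in advance, independently from
$P(\cdot\mid s,o)$, and reveal each one when its trial takes place. This does
not change the law of the trajectory under any policy. The number $B$ of hits
among the first $n$ draws is $\mathrm{Bin}(n,p)$. Put $q=P(B\ge k)$.

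A policy that opens with $o_+$ satisfies $T_k$ with probability at most $q$,
and one that opens with any other action does so with probability at most
$1-q$. Both values are attained: open with $o_+$ or $o_-$, then play $o$ at $s$
and elsewhere the first action of a shortest positive-probability path to $s$.
From any state this reaches $s$ within $|\mathcal S|$ steps with probability
bounded away from $0$, so it completes $n$ trials almost surely. Hence the
regret is at least $1-2q$ if $Y_k=+1$, and at least $1-2(1-q)$ if $Y_k=-1$.

Since $B$ has variance at most $n/4$, Cantelli's inequality bounds each of
$P(B\ge n(p+\phi))$ and $P(B\le n(p-\phi))$ by
\[
\frac{n/4}{n/4+n^2\phi^2}=\frac{1-\zeta}2 .
\]
So $q\le(1-\zeta)/2$ in the first case of the lemma, and $1-q\le(1-\zeta)/2$ in
the second. In both, the regret is at least $\zeta$.
\end{proof}

\begin{lemma}[The gambler's bound]
\label{lem:gambler}
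Fix a list of distinct tasks among $T_1,\dots,T_n$, and let $f_t$ be the number
of failures among its first $t$ entries. For every $r>0$,
\[
\Pr\big(2f_t\ge\max\{t,r\}\text{ for some }t\big)\le\rho^{\,r}.
\]
\end{lemma}

\begin{proof}
Start with wealth $1$ and go through the list. Multiply the wealth by
$a=1/(2\delta)$ at each failed task and by $b=1/(2-2\delta)$ at each other
task. Stop as soon as $2f_t\ge\max\{t,r\}$, or when the list ends. As $a>1>b$,
Definition~\ref{def:agent} shows that, given the past, each factor has mean at
most $\delta a+(1-\delta)b=1$. So the final wealth has mean at most $1$. On the
event in question, the final wealth is
\[
a^{f_t}b^{\,t-f_t}\ \ge\ (ab)^{f_t}\ =\ \rho^{-2f_t}\ \ge\ \rho^{-r},
\]
and Markov's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $i=\lceil n(p+\phi)\rceil\ge1$ and $j=\lfloor n(p-\phi)\rfloor+1\le n$.
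These indices are not random.

Suppose $K\ge n(p+\phi+\epsilon)$. The run $T_i,\dots,T_K$ has length
$t>n\epsilon$, and $Y_i+\dots+Y_K\ge1$ because $K$ is the first maximizer. So at
least $(t+1)/2$ of these answers are $+1$, and each of those is a failure by
Lemma~\ref{lem:wrong}. By Lemma~\ref{lem:gambler} for the list
$T_i,T_{i+1},\dots,T_n$, this has probability at most $\rho^{n\epsilon+1}$.

Suppose $K\le n(p-\phi-\epsilon)$. The run $T_j,T_{j-1},\dots,T_{K+1}$ has length
$t>n\epsilon$, and $Y_{K+1}+\dots+Y_j\le0$ because $K$ is a maximizer. So at
least $t/2$ of these answers are $-1$, and each of those is a failure by
Lemma~\ref{lem:wrong}. By Lemma~\ref{lem:gambler} for the list
$T_j,T_{j-1},\dots,T_1$, this has probability at most $\rho^{n\epsilon}$.

The two bounds add up to $(1+\rho)\rho^{n\epsilon}$, and $1+\rho\le1/(1-\rho)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:search}}
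\label{app:search}

\begin{proof}
Fix a task $i$, let $\eta^*$ maximize $\Pcor(\success_i\mid\eta)$, and put
$\eta'=\lceil L\eta^*\rceil/(L+1)$. From
$L\eta^*\le\lceil L\eta^*\rceil\le L\eta^*+1$ we get
\[
\eta'\ge\frac{L}{L+1}\,\eta^*,\qquad 1-\eta'\ge\frac{L}{L+1}\,(1-\eta^*).
\]
Every sequence of $L$ intents is therefore at least $(L/(L+1))^L\ge1/e$ times as
likely under $\eta'$ as under $\eta^*$. The adaptive model draws $\eta'$ with
probability $1/(2L+3)$, so each attempt succeeds with probability at least
$\Pcor(\success_i\mid\eta^*)/(e(2L+3))$. Take reciprocals and sum over $i$.
\end{proof}

\section{Additional Details on the Conventions}
\label{app:conventions}

The following examples explain the first two conventions of
Sec.~\ref{sec:main}, and are not used in the proofs. Both take place in an
environment with four states $s_0,s,u,v$. At $s_0$, the actions $o_+$ and $o_-$
both lead to $s$. Every other state has a single action $o$. From $s$ it leads
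to $u$ with probability $p$ and otherwise to $v$, and from $u$ and $v$ it leads
to $s_0$.

Take $p\in\{0.01,0.99\}$, $\zeta=0.1$, $\epsilon=0.05$ and $n\ge2$, so that
$\phi+\epsilon<0.45$. If the agent has the same distribution for both values of
$p$, then for one of them any estimate computed from the agent errs by at least
$\phi+\epsilon$ with probability at least $1/2$.

\medskip\noindent
\textbf{Example (reading $n$ as the depth).} Let $n=2$, and require competence
only on tasks of depth at most $2$. Consider a sequence of at most two
sub-tasks that mentions $o_+$ or $o_-$. It cannot test the outcome of a
particular trial, since that takes one sub-task to move the clock to $s$ and
another to read the next state. All four states recur almost surely under
every policy. Such a sequence is thus either impossible, or achieved almost
surely by a policy that does not depend on $p$. Every other sequence is a
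condition on the states alone, whose law no policy affects. It follows that a
single agent is optimal on every task of depth at most $2$ for both values of
$p$. It qualifies for every $\delta>0$, yet $\rho^{n\epsilon}/(1-\rho)\to0$ as
$\delta\to0$. So under this reading the bound is false at $n=2$. We make no
claim about this reading for larger $n$, which the original proof does not
address either.

\medskip\noindent
\textbf{Example ($\delta>1/2$).} For each task, toss an independent fair coin to
select one of the two values of $p$, and assign a deterministic policy whose
regret is below $\zeta$ for that value. This agent is
$(n,\zeta,\delta)$-optimal in both environments, for all $n$ and all
$\delta\ge1/2$. For $\delta>1/2$ we have $\rho<1$, so
$\rho^{n\epsilon}/(1-\rho)\to0$ as $n\to\infty$ and the bound is false. At
$\delta=1/2$ we have $\rho=1$ and the bound says nothing.

\end{document}
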